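# Faster path algorithms for the Fused Lasso Signal Approximator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fused Lasso Signal Approximator smooths data on a graph with $n$ vertices and $m$ edges by an $L_1$ penalty on differences along the edges. Hoefling showed how to follow its solution over all values of the penalty parameters. His method takes $O(n\log n)$ operations on a chain. On a general graph it solves a sequence of maximum flow problems, with no bound on their number. We improve both results. On a chain we compute the whole path in $O(n)$ operations, which is optimal. For polynomially bounded integer data we compute the exact path in time $nm^{9/5+o(1)}$ on every graph, and in time $n^{8/3+o(1)}$ on planar graphs, including image grids. These bounds are polynomially smaller than the bound obtained by charging one almost-linear flow computation to each fusion or split.

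## 1 Introduction

Estimators with an $L_1$ penalty, such as the Lasso (Tibshirani, 1996) and the Fused Lasso (Tibshirani et al., 2005), depend on tuning parameters that are rarely known in advance. A path algorithm returns the estimate for all parameter values at once. We study the cost of doing this for the Fused Lasso Signal Approximator (FLSA), which minimizes

$$
\frac12\sum_{v\in V}(y_v-\beta_v)^2+\lambda_1\sum_{v\in V}|\beta_v|+\lambda_2\sum_{uv\in E}|\beta_u-\beta_v|. \tag{1}
$$

Here $\mathcal G=(V,E)$ is a connected simple graph with $n\ge2$ vertices and $m$ edges. It is a chain for copy number data and a two-dimensional grid for images.

Hoefling (2010) computes the path on a chain in $O(n\log n)$ operations by keeping the possible fusions in a priority queue. Bento et al. (2018) name this as the best known method. Liu et al. (2020) obtain the same bound, together with an $O(n)$ online version that updates the path when an observation arrives. The solution for a single value of $\lambda_2$ takes $O(n)$ operations (Davies and Kovac, 2001; Johnson, 2013).

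On a general graph, fused sets can also split. Hoefling's Theorem 3 shows that the path stays linear for some positive time if a maximum flow problem on each fused set has a saturating solution. It does not bound the number of steps. The dual path algorithm (Tibshirani and Taylor, 2011; Arnold and Tibshirani, 2016) is likewise analyzed step by step. The related Lasso path and parametric minimum cut problem can have exponentially many breakpoints (Mairal and Yu, 2012; Carstensen, 1983).

A polynomial benchmark can be assembled from known tools. The level sets of the solution are minimum cuts (Hochbaum, 2001; Chambolle and Darbon, 2009), and they depend on two parameters, $\lambda_2$ and the level. A routine count of integer gradients shows that the resulting diagram has $O(nm)$ cells. Such a diagram can be built with a proportional number of minimum cuts (Fernández-Baca and Srinivasan, 1991), each taking almost linear time (van den Brand et al., 2023). Our results compare with the benchmarks as follows, the last two rows being for polynomially bounded integer data.

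| Graph | Benchmark | This paper |
|---|---|---|
| chain | $O(n\log n)$ | $O(n)$ (Theorem 4) |
| planar, or excluding a fixed minor | $n^{3+o(1)}$ | $n^{8/3+o(1)}$ (Theorem 6) |
| arbitrary | $nm^{2+o(1)}$ | $nm^{9/5+o(1)}$ (Theorem 6) |

All the algorithms are deterministic and exact, and they allow ties in the data.

Section 2 treats the chain. There we carry out fusions out of chronological order, an idea borrowed from reciprocal nearest neighbor clustering (see Murtagh, 1983). Section 3 treats general graphs. There we contract edges of large residual capacity, as in the flow algorithms of Orlin (1993) and Goldberg and Rao (1998). The new ingredients are a bound on which edges can be contracted for a whole interval of $\lambda_2$, and a proof that the contracted fused sets are rarely large. Section 4 concludes, and the proofs are in the Supplement.

## 2 One-dimensional Fused Lasso Signal Approximator

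We use two results of Friedman et al. (2007), which are Theorems 1 and 2 in Hoefling (2010).

**Theorem 1.** *On every graph, the minimizer of (1) satisfies*
$$\beta_v(\lambda_1,\lambda_2)=\operatorname{sign}(\beta_v(0,\lambda_2))\,(|\beta_v(0,\lambda_2)|-\lambda_1)^+.$$

From now on we therefore take $\lambda_1=0$ and write $\lambda$ for $\lambda_2$. We refer to $\lambda$ as time. The solution $\beta(\lambda)$ is unique and continuous in $\lambda$.

**Theorem 2.** *On a chain, if $\beta_i(\lambda_0)=\beta_{i+1}(\lambda_0)$ for some $\lambda_0\ge0$, then $\beta_i(\lambda)=\beta_{i+1}(\lambda)$ for all $\lambda\ge\lambda_0$.*

### 2.1 Algorithm

We allow positive integer weights in the loss:

$$\frac12\sum_{i=1}^n w_i(y_i-\beta_i)^2+\lambda\sum_{i=1}^{n-1}|\beta_{i+1}-\beta_i|.$$

An entry of weight $w_i$ stands for $w_i$ equal consecutive observations, so Theorem 2 still applies. After merging equal neighbors we may assume that $y_i\neq y_{i+1}$.

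Edge $i$ joins entries $i$ and $i+1$. Its *sign* is $s_i=\operatorname{sign}(y_{i+1}-y_i)$, and we put $s_0=s_n=0$. Its *fusion time* $T_i$ is the first $\lambda$ with $\beta_i=\beta_{i+1}$. The subgradient equations are

$$
w_i(\beta_i-y_i)=\tau_i-\tau_{i-1},\qquad |\tau_i|\le\lambda,\qquad \tau_i(\beta_{i+1}-\beta_i)=\lambda|\beta_{i+1}-\beta_i|, \tag{2}
$$

with $\tau_0=\tau_n=0$. By continuity, $\tau_i=\lambda s_i$ for $\lambda<T_i$.

The fusion times determine the path. Given $\lambda$, delete the edges with $T_i>\lambda$. Summing (2) over a remaining block $F=\{a,\dots,b\}$ gives its value

$$
\beta_F(\lambda)=\frac{\sum_{i\in F}w_iy_i+\lambda(s_b-s_{a-1})}{\sum_{i\in F}w_i}. \tag{3}
$$

Until it fuses with a neighbor, entry $i$ follows the line

$$\ell_i(\lambda)=y_i+\lambda(s_i-s_{i-1})/w_i.$$

If $s_i=1$, then $\ell_i$ is nondecreasing and $\ell_{i+1}$ is nonincreasing. If $s_i=-1$, the reverse holds. The *hitting time* $h_i>0$ is the time at which these two lines meet, with $h_i=\infty$ if both are constant.

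**Definition 1.** A *run* is a maximal sequence of consecutive edges with the same sign. For a run $R$, let $h(R)=\min_{i\in R}h_i$. A run $R'$ *precedes* $R$ if $h(R')<h(R)$, or if $h(R')=h(R)$ and $R'$ has several edges while $R$ has only one. A run is *ready* if no adjacent run precedes it.

The line $\ell_i$ is constant exactly when $s_{i-1}=s_i$. So the first and last edges of a run have finite hitting times, and its other edges do not. Readiness can therefore be tested in constant time. The next theorem shows that this local test can replace the search for the globally earliest fusion.

**Theorem 3.** *Let $R$ be ready, and let $j\in R$ satisfy $h_j=h(R)$. Then $T_j=h_j$. Moreover, if entries $j$ and $j+1$ are replaced by one entry with their total weight and their weighted mean, then every other edge keeps its sign and its fusion time.*

> **Algorithm 1: One-dimensional path**
>
> Merge equal neighbors and record fusion time $0$ for their edges. Store the entries and the runs in doubly linked lists, and put all runs on a stack.
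>
> While the stack is not empty, pop a run $R$. If $R$ still exists and is ready:
>
> 1. Choose $j\in R$ with $h_j=h(R)$ and record $T_j=h_j$.
> 2. Merge the two ends of edge $j$ and update the lists.
> 3. Push the runs that were at distance at most two from $R$ in the list, including $R$, in their updated form.

### 2.2 Computational complexity

**Theorem 4.** *For every $y\in\mathbb R^n$, Algorithm 1 finds all fusion times with $O(n)$ arithmetic operations and comparisons and $O(n)$ memory. The solution for any $(\lambda_1,\lambda_2)$ can then be read off in $O(n)$ operations.*

The whole path thus has the same order of cost as a single solution. The fusion times are returned by position and are not sorted, which is all that (3) requires. Theorems 3 and 4 are proved in Section S1.

## 3 General Fused Lasso Signal Approximator

In this section $y$ is an integer vector with $|y_v|\le U$, where $U\ge2$. Data of fixed precision can be rescaled to this form. The notation $\tilde O$ hides a factor $m^{o(1)}(\log U)^{O(1)}$.

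We first describe the path by its level sets. We then show how fusions and splits can be computed on a contracted graph, and bound how often the contraction has to be rebuilt.

### 3.1 Sets of fused variables

A vector $\beta$ is the solution at time $\lambda$ if and only if there are numbers $\tau_{uv}=-\tau_{vu}$ on the edges with

$$
y_u-\beta_u=\sum_{v:\,uv\in E}\tau_{uv},\qquad |\tau_{uv}|\le\lambda,\qquad \tau_{uv}=\lambda\ \text{ if }\beta_u>\beta_v. \tag{4}
$$

For $S\subseteq V$, write $y(S)=\sum_{v\in S}y_v$. Let $c(S)$ be the number of edges with exactly one end in $S$, and put $p(S)=(|S|,c(S))\in\mathbb Z^2$. The *slack* of $S$ is

$$
\sigma_\lambda(S)=\sum_{uv\in E:\ u\in S,\ v\notin S}(\lambda-\tau_{uv})=\lambda c(S)-y(S)+\beta(S)\ \ge 0. \tag{5}
$$

Its *defect* at level $t$ is

$$\Delta_{\lambda,t}(S)=\sigma_\lambda(S)+\sum_{v\in S}(t-\beta_v)^++\sum_{v\notin S}(\beta_v-t)^+.$$

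Substituting (5) gives

$$
y(S)-\lambda c(S)-t|S|=\sum_{v\in V}(\beta_v-t)^+-\Delta_{\lambda,t}(S). \tag{6}
$$

We call $S$ *tight* at $(\lambda,t)$ if its defect is zero. By (4), the sets $\{\beta>t\}$ and $\{\beta\ge t\}$ are tight, and every tight set lies between them. The tight sets are therefore the maximizers of the left side of (6). This is the known minimum cut description of the level sets.

**Definition 2.** Let $\varphi(\lambda,t)$ be the maximum over $S$ of the left side of (6). The regions on which $\varphi$ is affine divide the half-plane $\lambda>0$ into convex *cells*. The edges of this subdivision are called *segments*, and its vertices are called *events*.

**Proposition 1.**

*(a) The segments and events together form the graphs of the functions $\beta_v(\lambda)$. Along a segment, the sets $S^-=\{\beta>t\}$ and $S^+=\{\beta\ge t\}$ are constant, and the vertices of $F=S^+\setminus S^-$ have the value*

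$$
\beta_F(\lambda)=\frac{y(F)-\lambda\,(c(S^+)-c(S^-))}{|F|}. \tag{7}
$$

*(b) There are $O(nm)$ segments and events.*

*(c) At an event, the points $p(S)$ of the tight sets are not collinear. The time of an event is a fraction with numerator at most $2n^2U$ and denominator at most $2nm$.*

We call $F$ the *group* of the segment. Its connected components are fused sets in Hoefling's sense. Fusions, splits and crossings of groups are all events. The count in (b) is the one behind the benchmark of Section 1. Our task is to spend much less than $m$ on each event.

### 3.2 Splitting and fusing sets of variables

#### 3.2.1 The local problem

Let $S^-\subset S^+$, and let $F=S^+\setminus S^-$ be partitioned into sets called *nodes*. Let $w_{XY}$ be the number of edges between nodes $X$ and $Y$. Let $b(X)$ be the number of edges from $X$ to $V\setminus S^+$ minus the number from $X$ to $S^-$. The *local problem* is

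$$
\min_\gamma\ \sum_X\Big(\tfrac12|X|\gamma_X^2-(y(X)-\lambda b(X))\gamma_X\Big)+\lambda\sum_{\{X,Y\}}w_{XY}|\gamma_X-\gamma_Y|. \tag{8}
$$

Its *size* $q$ is the number of nodes plus the number of adjacent pairs of nodes. The full problem is the case $F=V$ with single vertices as nodes.

We use the following theorem of van den Brand et al. (2023): an exact maximum flow in a graph with $q$ edges and integer capacities at most $C$ can be found deterministically in time $q^{1+o(1)}\log C$.

It follows that (8) can be solved exactly in time $\tilde O(q)$ whenever $\lambda$ has $O(\log nU)$ bits, by the bisection method of Hochbaum (2001). One minimum cut separates $\{\gamma>t\}$ from the other nodes, and the two sides become independent problems of the same form. The values $\gamma_X$ are fractions with $O(\log nU)$ bits, so $O(\log nU)$ rounds of cuts on disjoint graphs determine them.

#### 3.2.2 Windows and thresholds

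A *window* is an interval $I=(\lambda_0,\lambda_0+D]$, where $D$ is an integer power of two, $\lambda_0$ is a multiple of $D$, and $\lambda_0>8mD$. Both halves of a window are windows.

Let $\psi_k(\lambda)$ be the sum of the $k$ largest entries of $\beta(\lambda)$. We show in Section S2.2 that $\psi_k$ is convex, with slopes in $[-m,0]$. Three solutions of the full problem give all the second differences

$$\kappa_k=\psi_k(\lambda_0)-2\psi_k(\lambda_0+D)+\psi_k(\lambda_0+2D)\in[0,mD].$$

The *threshold* $\theta_k$ is the least integer power of two that is at least $4\kappa_k$, with $\theta_k=0$ if $\kappa_k=0$. Thus $\theta_k\le 8mD<\lambda_0$.

Now let $S^-\subset S^+$ be such that $F=S^+\setminus S^-$ has at least two elements. Let $Q$ be the power of two with $|F|/4<Q\le|F|/2$, and let $k$ be the least multiple of $Q$ with

$$
|S^-|+|F|/4\le k\le|S^+|-|F|/4. \tag{9}
$$

We call $Q$, $k$ and $\theta_k$ the *scale*, *rank* and *threshold* of the pair $(S^-,S^+)$. For a group, these terms refer to the pair in Proposition 1(a). For an event, they refer to its smallest and largest tight sets.

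#### 3.2.3 Contracting the graph

Take a solution $\tau$ of (4) at time $\lambda_0$, and call an edge *saturated* if $|\tau_{uv}|=\lambda_0$. Begin with single vertices as nodes. Go through the distinct thresholds $\theta$ of the window in decreasing order, and for each of them perform $L=\lfloor\log_2n\rfloor+1$ rounds of the following two steps.

1. In the multigraph obtained by contracting the current nodes, push flow around cycles of unsaturated edges until the unsaturated edges between nodes form a forest.
2. For each edge $uv$ between different nodes, draw an *arc* from the node of $u$ to the node of $v$ if $\lambda_0-\tau_{uv}>\theta$. Merge each strongly connected component into one node.

The nodes at the end of these $L$ rounds are the *$\theta$-nodes*. They are connected subsets of $\mathcal G$, and the partitions for different thresholds are nested. A union of $\theta$-nodes is *$\theta$-closed* if no arc of the last round leaves it.

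Every edge between two $\theta$-nodes carries exactly one arc of the last round. It carries at least one because $\theta<\lambda_0$, and two would have caused a merge. Let $a(X)$ be the number of these arcs entering $X$ minus the number leaving $X$. Then

$$
c(S)=\sum_{X\subseteq S}a(X)\qquad\text{for every $\theta$-closed set }S. \tag{10}
$$

If $S^-$ and $S^+$ are both $\theta$-closed, then $b(X)$ equals $a(X)$ minus the contribution of the arcs inside $F$. So the local problem can be set up without inspecting any edge that leaves $F$.

#### 3.2.4 The hitting time and the splitting time

For two groups that are consecutive in the order of their values, the *hitting time* is the future time, if any, at which their lines (7) meet.

For a group $F$ partitioned into nodes, the *splitting time* $z(F)$ is the supremum of all $\lambda$ such that

$$
y(A)-\lambda\big(c(S^-\cup A)-c(S^-)\big)-|A|\,\beta_F(\lambda)\le0\quad\text{for every union $A\subseteq F$ of nodes.} \tag{11}
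$$

Here $\beta_F$ denotes the whole line (7). The values of $\lambda$ that satisfy (11) form an interval, and one minimum cut on the local graph tests a given value. A finite $z(F)$ has numerator at most $2n^2U$ and denominator at most $2nm$. Bisection followed by rational rounding therefore finds $z(F)$ exactly in time $\tilde O(q)$.

The next theorem takes the place of Hoefling's Theorem 3. It locates the end of a linear piece exactly, and it needs only the contracted graph.

**Theorem 5.** *Let $I$ be a window, and let $S^-\subset S^+$ be tight at a common point $(\lambda,t)$ with $\lambda\in I$. Suppose that $F=S^+\setminus S^-$ has at least two elements, and let $\theta$ be the threshold of the pair.*

*(a) Every set between $S^-$ and $S^+$ that is tight at $(\lambda,t)$ is $\theta$-closed. In particular, $F$ is a union of $\theta$-nodes.*

*(b) Suppose that $(\lambda,t)$ is an event with smallest and largest tight sets $S^-$ and $S^+$. Then, between $\lambda$ and the next event time, the FLSA solution on $F$ is the solution of (8) on the $\theta$-nodes.*

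*(c) Suppose that $S^-$ and $S^+$ are the sets of a segment, and compute $z(F)$ on the $\theta$-nodes. The segment ends no later than $z(F)$. If it ends in $I$, at an event that no other segment enters from the left, then it ends exactly at $z(F)$, and the ratios $a(X)/|X|$ of the $\theta$-nodes in $F$ are not all equal.*

The statements about $z(F)$ in (c) also hold with single vertices as nodes, by the same proof.

### 3.3 Outline of the algorithm

The algorithm has an integer parameter $M\ge1$. It sweeps through a window as long as the local problems have at most $M$ nodes. When it meets a larger one, it abandons the window and starts again on the two halves.

By Proposition 1(c), all event times lie in $[1/(2nm),2n^2U]$. Cover this range by $O(\log nU)$ intervals $(2^j,2^{j+1}]$ with $2^j\ge1/(4nm)$. Cut each of them into $\Lambda$ equal windows, where $\Lambda$ is the least power of two greater than $8m$. We apply Algorithm 2 to each of these windows. Before the first window the path is linear, and after the last it is constant.

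Every window that arises has length at least $1/(64n^2m^2)$. Put $\eta=(8nm)^{-3}$. By Proposition 1(c), if $\lambda$ is an event time or the endpoint of a window, then $(\lambda,\lambda+\eta]$ contains no event time.

> **Algorithm 2: General path on a window $I=(\lambda_0,\lambda_0+D]$**
>
> 1. Solve the full problem at $\lambda_0+\eta$ and list its groups in order of value. Compute their splitting times with single vertices as nodes. Put the splitting and hitting times in a heap.
> 2. If $D<(2nm)^{-2}$, then $I$ contains at most one event time. If the first heap entry $\lambda$ lies in $I$, solve the full problem at $\lambda+\eta$. Record the segments and stop.
> 3. Otherwise compute the thresholds and their nodes.
> 4. While the first heap entry $\lambda$ lies in $I$:
>    - (i) Let $F$ be the union of the groups that enter the corresponding event. List its nodes at the threshold of the event. If there are more than $M$, **abandon** $I$.
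>    - (ii) Solve (8) at $\lambda+\eta$, and replace the entering groups by the resulting groups.
>    - (iii) For each new group, set $z=\infty$ if it is a single vertex, or if all its nodes at its own threshold have the same ratio $a(X)/|X|$. Otherwise list these nodes. If there are more than $M$, **abandon** $I$. If not, compute $z$.
>    - (iv) Delete the obsolete heap entries and insert the new ones.
> 5. If $I$ was abandoned, discard its results and apply Algorithm 2 to both halves of $I$.

### 3.4 Computational complexity

The main point of the analysis is that few windows are abandoned.

**Proposition 2.** *Algorithm 2 abandons $O\big(nm\,M^{-1/2}\log^3(nU)\big)$ windows in total.*

The proof compares two lower bounds on the curvature of $\psi_k$. If an abandoned window has a large threshold, then $\psi_k$ bends strongly near it, by the definition of the threshold. If the threshold is small, the many nodes produce many nearly tight sets. Their points $p(S)$ span a lattice polygon of large area, and this again forces $\psi_k$ to bend nearby. Neither can happen often, because the slope of $\psi_k$ varies by at most $m$ in total.

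**Theorem 6.** *Let $y$ be an integer vector with $|y_v|\le U$. The exact FLSA solution path can be computed deterministically in time*

$$nm^{9/5+o(1)}(\log U)^{O(1)}.$$

*If $\mathcal G$ is planar, or more generally excludes a fixed minor, it can be computed in time*

$$n^{8/3+o(1)}(\log U)^{O(1)}.$$

*The solution for any $(\lambda_1,\lambda_2)$ can be extracted from the output in $\tilde O(n)$ operations.*

The results of this section are proved in Section S2.

## 4 Conclusion

On a chain, the whole FLSA path can be computed in linear time with linked lists and a stack. On a general graph, the cost per possible event can be reduced from $m^{1+o(1)}$ to $m^{4/5+o(1)}$, and on planar graphs to $n^{2/3+o(1)}$.

The bounds for general graphs are theoretical. They rely on almost-linear flow algorithms, and we report no timings. We do not know whether the exponents $9/5$ and $8/3$ are best possible. A natural next step is to rebuild only part of the contraction when a window is abandoned.

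---

# Supplement

## S1 One-dimensional FLSA

### S1.1 Proof of Theorem 3

*Step 1: no edge of any run $R'$ fuses before $h(R')$.* By symmetry we may take $R'$ to be increasing, with entries $a,\dots,b$. Let $\lambda<h(R')$, so that $\ell_a(\lambda)<\dots<\ell_b(\lambda)$. Suppose that $\beta_p=\dots=\beta_q$, with $p<q$, is a maximal stretch of equal values within $\{a,\dots,b\}$.

We have $\tau_{p-1}\ge\lambda s_{p-1}$. Indeed, if $p>a$, then edge $p-1$ is not fused and equality holds. If $p=a$, then either $s_{p-1}=-1$, or $p=1$ and both sides vanish. Also $\tau_p\le\lambda=\lambda s_p$. So (2) gives $\beta_p\le\ell_p(\lambda)$.

In the same way $\tau_q\ge\lambda s_q$ and $\tau_{q-1}\le\lambda s_{q-1}$, so $\beta_q\ge\ell_q(\lambda)$. Hence $\beta_p<\beta_q$, a contradiction.

*Step 2: $T_j=h_j$.* Write $h=h_j$. Those of the edges $j-1,j,j+1$ that exist belong to $R$ or to an adjacent run. Since $R$ is ready, Step 1 shows that none of them fuses before $h$. Thus $\beta_j=\ell_j$ and $\beta_{j+1}=\ell_{j+1}$ on $[0,h]$, and $T_j=h$.

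*Step 3: the signs are kept.* Let $y_*$ be the weighted mean of $y_j$ and $y_{j+1}$. The weighted mean of $\ell_j$ and $\ell_{j+1}$ is

$$\ell_*(\lambda)=y_*+\lambda\,\frac{s_{j+1}-s_{j-1}}{w_j+w_{j+1}}.$$

We claim that for $0\le\lambda<h$,

$$
s_{j+1}\big(\beta_{j+2}(\lambda)-\ell_*(\lambda)\big)>0,\qquad s_{j-1}\big(\ell_*(\lambda)-\beta_{j-1}(\lambda)\big)>0, \tag{12}
$$

whenever the edge in question exists. By symmetry it suffices to prove the first inequality when $s_{j+1}=1$.

We have $\tau_{j+1}=\lambda$ and $\tau_{j+2}\ge\lambda s_{j+2}$. The latter is immediate if $s_{j+2}\le0$. If $s_{j+2}=1$, then edge $j+2$ is in the same run as edge $j+1$ and is not yet fused. Therefore $\beta_{j+2}(\lambda)\ge\ell_{j+2}(\lambda)$.

The line $\ell_{j+2}$ is nonincreasing and $\ell_*$ is nondecreasing. Since $h_{j+1}\ge h$,

$$\ell_{j+2}(h)\ge\ell_{j+1}(h)=\ell_*(h).$$

So $\ell_{j+2}>\ell_*$ on $[0,h)$, unless the two lines are constant and equal.

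In that exceptional case $s_{j-1}=s_{j+1}=s_{j+2}=1$ and $h_{j+1}=h$. Since $h_j$ is finite, $s_j=-1$. Then $R$ has one edge, while the next run has several edges and hitting time at most $h$. That run precedes $R$, which is impossible.

This proves (12). Taking $\lambda=0$ shows that the signs are kept.

*Step 4: the fusion times are kept.* For $\lambda<h$, replace the entries $\beta_j,\beta_{j+1}$ by the single entry $\ell_*(\lambda)$ and omit $\tau_j$. By (12), the result satisfies (2) for the shortened sequence, and the edges $j\pm1$ are unfused in both problems.

For $\lambda\ge h$, Theorem 2 gives $\beta_j=\beta_{j+1}$. Under this constraint the two loss functions differ by a constant, so the two solutions agree.

Each remaining edge is therefore fused at exactly the same values of $\lambda$ in both problems. ∎

### S1.2 Proof of Theorem 4

By Theorem 3 and induction, every recorded time is the fusion time in the original problem.

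Each run stores its first and last edge, and edge $j$ is one of these. If $R$ has several edges, the merge shortens it by one. Otherwise $R$ disappears, and its two neighbors, if both exist, are concatenated. Both updates take constant time.

Only the hitting times of the two edges next to $j$ change. So readiness can change only for the runs pushed in step 3, and every ready run is always on the stack. While an edge remains, some run is ready, because precedence is a strict partial order. The algorithm therefore removes every edge.

There are fewer than $n$ initial pushes and at most five pushes per merge, so the total cost is $O(n)$. Solutions are read off from (3) and Theorem 1. ∎

## S2 General FLSA

### S2.1 Proof of Proposition 1

(a) If no $\beta_v(\lambda)$ equals $t$, exactly one set is tight and $\varphi$ is affine near $(\lambda,t)$. Otherwise two tight sets have different sizes, and $\varphi$ is not differentiable there. So the segments and events form the graphs of the $\beta_v$. In particular, no segment is vertical.

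A set that is tight at an interior point of a cell is tight on the whole cell. Along a segment, $\{\beta>t\}$ is the tight set of the cell above and $\{\beta\ge t\}$ is that of the cell below. Equating their values in (6) gives (7).

(b) Different cells have different gradients $(-c(S),-|S|)$, so there are at most $(n+1)(m+1)$ cells. At least three segments meet at each event. Euler's formula now gives the bound.

(c) If the points $p(S)$ of the tight sets were collinear, then near the point in question $\varphi$ would be an affine function plus a function of one linear form. Such a point is not a vertex of the subdivision.

Finally, an event lies on two nonparallel lines $t=(Y-\lambda A)/q$ and $t=(Y'-\lambda A')/q'$ of the form (7). Its time is $(Yq'-Y'q)/(Aq'-A'q)$. All these quantities are integers, with $|Y|,|Y'|\le nU$, $|A|,|A'|\le m$ and $1\le q,q'\le n$. ∎

### S2.2 Three lemmas

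A *$k$-mixture* is a probability distribution on subsets of $V$ with $\mathbb E|S|=k$. Its *line* is the function $g(\lambda)=\mathbb E[y(S)-\lambda c(S)]$.

**Lemma 1.** *For $\lambda>0$, the value $\psi_k(\lambda)$ is the maximum of $g(\lambda)$ over all $k$-mixtures. Any $k$-mixture of sets that are tight at a common point $(\lambda,t)$ attains this maximum. If $t$ is the $k$-th largest entry of $\beta(\lambda)$, then every $k$-mixture satisfies*

$$\psi_k(\lambda)-g(\lambda)=\mathbb E\,\Delta_{\lambda,t}(S).$$

*Proof.* For every $t$, equation (6) gives

$$g(\lambda)=kt+\sum_v(\beta_v-t)^+-\mathbb E\,\Delta_{\lambda,t}(S).$$

So a mixture of tight sets maximizes $g(\lambda)$. If $t$ is the $k$-th largest entry, the first two terms add up to $\psi_k(\lambda)$, and some mixture of the tight sets $\{\beta>t\}$ and $\{\beta\ge t\}$ has mean size $k$. ∎

We use this maximum to define $\psi_k$ on all of $\mathbb R$. It is convex, with slopes in $[-m,0]$. Its second derivative is thus a nonnegative measure $\mu_k$ with

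$$
\mu_k(\mathbb R)\le m. \tag{13}
$$

For the next two lemmas, let $I$, $S^\pm$, $F$ and $(\lambda,t)$ be as in Theorem 5. Let $k$ and $\theta$ be the rank and threshold of the pair, and let $t_0$ be the $k$-th largest entry of $\beta(\lambda_0)$. Write $\sigma=\sigma_{\lambda_0}$ and $\Delta=\Delta_{\lambda_0,t_0}$.

**Lemma 2.** *If $S^-\subseteq S\subseteq S^+$ and $S$ is tight at $(\lambda,t)$, then $\Delta(S)\le\theta$. Moreover, in every round for the threshold $\theta$, the set $S$ is a union of nodes and no arc leaves it.*

*Proof.* Form a $k$-mixture of $S$ and $S^-$ if $|S|\ge k$, and of $S$ and $S^+$ otherwise. By (9), it gives $S$ probability at least $1/4$. Let $g$ be its line and put $d=\psi_k-g$.

By Lemma 1, $d$ is convex and nonnegative, and $d(\lambda)=0$. As $\lambda\in(\lambda_0,\lambda_0+D]$, convexity gives $d(\lambda_0+D)\le\frac12d(\lambda_0+2D)$. Hence

$$\kappa_k=d(\lambda_0)-2d(\lambda_0+D)+d(\lambda_0+2D)\ge d(\lambda_0)=\mathbb E\,\Delta\ge\tfrac14\Delta(S).$$

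It follows that $\sigma(S)\le\Delta(S)\le4\kappa_k\le\theta$.

Pushing flow around a cycle of the contracted graph does not change the net flow out of any node. So for every union of current nodes, the sum in (5), evaluated with the current flow, still equals its slack.

Now argue by induction over the rounds for all thresholds $\theta'\ge\theta$. Suppose that $S$ is a union of nodes at the start of a round. An arc leaving $S$ would contribute more than $\theta'$ to $\sigma(S)$, so there is none. No strongly connected component then meets both $S$ and its complement, and $S$ is a union of nodes at the end of the round. ∎

Let $N_i$ be the number of nodes in $F$ after round $i$ for the threshold $\theta$, and let $N_0$ be the number before the first of these rounds. Then $n\ge N_0\ge\dots\ge N_L\ge1$.

**Lemma 3.** *For each $i=1,\dots,L$ there is a chain of $N_i+1$ sets from $S^-$ to $S^+$, obtained by adding one node of round $i$ at a time, all of which satisfy*

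$$\Delta(S)\le(N_{i-1}+1)\theta.$$

*For $i=L$ the sets of the chain are $\theta$-closed.*

*Proof.* After round $i$, the arcs between different nodes form an acyclic graph. Order the nodes of $F$ so that these arcs point from later nodes to earlier ones, and add the nodes to $S^-$ in this order. By Lemma 2, no arc leaves $S^-$ or $S^+$. So no arc leaves any set $S$ of the chain.

Evaluate (5) with the flow of round $i$, and consider the edges $uv$ with $u\in S$ and $v\notin S$. Those with $u\in S^-$ contribute at most $\sigma(S^-)$ in total. Those with $v\notin S^+$ contribute at most $\sigma(S^+)$.

Every remaining edge lies inside $F$ and contributes at most $\theta$, since no arc leaves $S$. If it is saturated, its contribution is $0$ or $2\lambda_0$, and hence $0$. The unsaturated ones belong to a forest on $N_{i-1}$ nodes. Therefore

$$\sigma(S)\le\sigma(S^-)+\sigma(S^+)+(N_{i-1}-1)\theta.$$

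In the definition of $\Delta(S)$, the sum over $v\in S$ is at most the corresponding sum for $S^+$. The sum over $v\notin S$ is at most the corresponding sum for $S^-$. Thus

$$\Delta(S)\le\Delta(S^-)+\Delta(S^+)+(N_{i-1}-1)\theta,$$

and Lemma 2 completes the proof. ∎

### S2.3 Proof of Theorem 5

(a) This is contained in Lemma 2.

(b) At time $\lambda$, the values on $S^-$ are strictly above those on $F$, and these are strictly above those on $V\setminus S^+$. Segments meet only at events, so this remains true until the next event time.

During this period, the groups inside $F$ are those of the segments that leave the event. The sets bounding these segments are tight at the event, by continuity. By (a), $\beta$ is therefore constant on each $\theta$-node in $F$. Summing (4) over each node gives the subgradient equations of (8), in which the edges leaving $F$ supply the terms involving $b(X)$. Since (8) is strictly convex, this identifies its solution.

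(c) The set $S^-$ is tight along the segment, so (11) holds there. The segment thus ends no later than $z(F)$.

Suppose that it ends at time $\lambda^*\in I$, at an event that no other segment enters from the left. By continuity of $\beta$, the smallest and largest tight sets at this event are $S^-$ and $S^+$. By Proposition 1(c), there is a tight set $S=S^-\cup A$ whose point $p(S)$ is off the line through $p(S^-)$ and $p(S^+)$. Part (a), applied at this event, shows that $S$ is $\theta$-closed.

For this $A$, the left side of (11) is affine in $\lambda$, with slope

$$-\big(c(S)-c(S^-)\big)+\frac{|A|}{|F|}\big(c(S^+)-c(S^-)\big)\ne0.$$

It is nonpositive just before $\lambda^*$ and zero at $\lambda^*$, so it is positive after $\lambda^*$. Hence $z(F)=\lambda^*$. If all ratios $a(X)/|X|$ in $F$ were equal, the displayed slope would vanish by (10). ∎

### S2.4 Proof of Proposition 2

Consider an abandoned window. Let $(S^-,S^+)$ be the pair that caused this, with scale $Q$, rank $k$ and threshold $\theta$. Both sets are tight at the event being processed, so Lemmas 2 and 3 apply. We have $N_L>M$.

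*Step 1: a large lattice polygon.* Since $N_0\le n<2^L$, there is a round $i$ with $N_{i-1}\le2N_i$. Put $N=N_i$, so that $N>M$. Let $\mathcal S$ consist of:

- the chains of Lemma 3 for rounds $i$ and $L$;
- the sets between $S^-$ and $S^+$ that are tight at the event.

As $N_{L-1}\le N_{i-1}\le 2N$, every $S\in\mathcal S$ satisfies

$$
\Delta(S)\le(2N+1)\theta\le3N\theta. \tag{14}
$$

The points $p(S)$, $S\in\mathcal S$, are not collinear. If the window was abandoned in step 4(i), this is Proposition 1(c). If it was abandoned in step 4(iii), the increments along the chain of round $L$ are the vectors $(|X|,a(X))$, by (10), and these are not all parallel.

Let $\Pi$ be the convex hull of these points. The chain of round $i$ supplies $N+1$ distinct lattice points in $\Pi$. By Pick's theorem, the area of $\Pi$ is at least $(N-1)/2\ge N/4$.

The projection of $\Pi$ onto the first axis is $[|S^-|,|S^+|]$, which has length $|F|<4Q$. So some vertical chord of $\Pi$ has length at least $N/(16Q)$. The chord length is a nonnegative concave function of the first coordinate, and $k$ lies in the middle half of the projection by (9). The chord at $k$ therefore has length at least $N/(64Q)$.

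*Step 2: curvature near the window.* The two ends of this chord are the means of $p(S)$ under two $k$-mixtures on $\mathcal S$. The slopes of their lines differ by at least $N/(64Q)$. By Lemma 1 and (14), each of the two lines $g$ satisfies $g\le\psi_k$ on $\mathbb R$ and $g(\lambda_0)\ge\psi_k(\lambda_0)-3N\theta$.

For $r>0$, comparing $g$ with $\psi_k$ at $\lambda_0\pm r$ and using convexity gives

$$\psi'_{k,-}(\lambda_0-r)-\frac{3N\theta}r\ \le\ g'\ \le\ \psi'_{k,+}(\lambda_0+r)+\frac{3N\theta}r,$$

where $\psi'_{k,-}$ and $\psi'_{k,+}$ are the left and right derivatives. With $r=768Q\theta+D$ we obtain

$$
\mu_k([\lambda_0-r,\lambda_0+r])\ge\frac N{64Q}-\frac{6N\theta}r\ge\frac N{128Q}\ge\frac M{128Q}. \tag{15}
$$

There is a second bound. We have $\kappa_k\le D\,\mu_k((\lambda_0,\lambda_0+2D))$ and $\theta\le8\kappa_k$, so

$$
\mu_k((\lambda_0,\lambda_0+2D))\ge\frac\theta{8D}. \tag{16}
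$$

*Step 3: counting.* Fix $D,Q,k,\theta$, and let $B$ be the number of abandoned windows with these values. Their left endpoints are distinct multiples of $D$. Put $x=Q\theta/D$.

A real number lies in at most $2r/D+1=1536x+3$ of the intervals in (15), and in at most two of the intervals in (16). Summing over the windows and using (13) gives

$$B\le\frac{128\,mQ\,(1536x+3)}M\qquad\text{and}\qquad Bx\le16\,mQ.$$

Use the first inequality if $x\le\sqrt M$ and the second otherwise. In both cases $B=O(mQ/\sqrt M)$. At most $n/Q$ ranks are multiples of $Q$, so there are $O(nm/\sqrt M)$ abandoned windows for each triple $(D,Q,\theta)$.

Each of $D$ and $Q$ takes $O(\log nU)$ values. So does $\theta$. Indeed, $\kappa_k\le mD$, and by (7) it is a rational number whose denominator is bounded by a polynomial in $n$. Summing over the triples proves the proposition. ∎

### S2.5 Proof of Theorem 6

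*Correctness.* The recursion terminates, because windows shorter than $(2nm)^{-2}$ are never abandoned. By Proposition 1(c), such a window contains at most one event time.

Step 1 finds the groups at the start of a window. Suppose that the current list of groups is correct. No heap entry is earlier than the next event time, because segments meet only at events and no segment outlasts its splitting time. For the same reasons, an entry equal to the next event time identifies an event.

Conversely, consider an event at the next event time, and suppose that this time lies in $I$. If several segments enter the event, it is detected by a hitting time. If only one does, its group has at least two vertices by Proposition 1(c), and the event is detected by the splitting time, by Theorem 5(c).

The entering groups are consecutive in the list, and they are exactly those whose lines pass through the event. Theorem 5(b) shows that step 4(ii) finds the groups that leave it. Their lines follow from (7) and (10). Simultaneous events involve disjoint sets and are processed one after another. By induction, the path is correct on every completed window.

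*Cost of preparing a window.* Solving the full problem takes time $\tilde O(m)$. So does finding $\tau$ and the initial splitting times, since the flow problems for different groups are on disjoint graphs.

Step 1 of a contraction round takes $O(m\log n)$ operations with the dynamic trees of Sleator and Tarjan (1983). These support linking, cutting, path minima and path additions in amortized logarithmic time. Insert the unsaturated edges one at a time. Whenever a cycle is closed, push flow around it until an edge saturates, and delete the saturated edges. Edges between different level sets of $\beta(\lambda_0)$ stay saturated, with their arcs pointing toward the larger value. Every node and every such cycle therefore stays within one level set, and the denominators of the flows do not grow.

Step 2 of a round takes linear time, and there are $O(\log^2nU)$ rounds in all.

We also store three structures:

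- the nested partitions, with $|X|$, $y(X)$ and $a(X)$ for each node;
- a search tree of the adjacent pairs of nodes at each threshold, with multiplicities and directions;
- for every node $Y$ and every threshold $\theta$, the least and greatest ratio $a(X)/|X|$ among the $\theta$-nodes that meet $Y$.

The total cost is $\tilde O(m)$ per window. There are $O(m\log nU)$ initial windows, and each abandoned window creates two more. By Proposition 2, all preparations together cost

$$\tilde O\big(m^2+nm^2/\sqrt M\big).$$

This also covers step 2 of Algorithm 2.

*Cost of the sweep.* A group created in step 4(ii) is stored as a list of at most $M$ nodes. The groups present at the start of a window are stored as lists of vertices, and reading them is charged to the window.

Since the partitions are nested, a list can be converted to another threshold in time $\tilde O(M+\text{its length})$, provided we stop as soon as more than $M$ nodes appear. The ratio test in step 4(iii) needs only the stored extremes for the nodes in the list.

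A local problem with at most $M$ nodes is assembled by looking up all pairs of its nodes. Solving it, or finding a splitting time, then takes time $\tilde O(M^2)$. The work at an event is thus $\tilde O(M^2)$ for each segment that enters or leaves it. An event belongs to $O(\log nU)$ windows of the recursion. By Proposition 1(b), the total running time is

$$\tilde O\big(m^2+nm^2/\sqrt M+nmM^2\big).$$

Take $M=\lceil m^{2/5}\rceil$. Since $m\le n^2$, this is $\tilde O(nm^{9/5})$.

*Graphs that exclude a minor.* A simple graph without a given fixed minor has bounded average degree (Mader, 1967). In particular $m=O(n)$. Nodes are connected, so each contracted graph, with parallel edges merged, is a minor of $\mathcal G$, and so are its subgraphs.

By repeatedly deleting a node of least degree, we can therefore assign each adjacent pair to one of its two nodes so that every node receives $O(1)$ pairs. We do this when preparing the window. A local problem with at most $M$ nodes then has size $O(M)$ and is assembled in time $\tilde O(M)$. The running time becomes

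$$\tilde O\big(n^3/\sqrt M+n^2M\big),$$

which is $\tilde O(n^{8/3})$ for $M=\lceil n^{2/3}\rceil$.

*Storing the path.* For each completed window we keep its partitions and an interval tree of its segments, each with its line and its list of nodes. Given $\lambda_2$, we locate the window, report the at most $n$ segments present at that time, and expand their nodes into vertices. This takes $\tilde O(n)$ operations. Theorem 1 then gives the solution for any $\lambda_1$. ∎
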